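\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Mh}{\hat{M}}
\newcommand{\oth}{{\Sc\setminus s}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof That Weak and Strong Secrecy Agree in Memoryless
Networks with Randomized Source Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Jalali and Ho: in a
finite-alphabet memoryless network with independent messages and private
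randomness at the sources, the weak and strong secrecy capacity regions
coincide. We first show, by one application of Jensen's inequality, that a
random codebook of length $L$ and rate $R\neq I(X;Y)$ conveys
$L\min\{R,I(X;Y)\}-o(1)$ bits. We then place such a codebook at each source,
in front of a weakly secure code. The chain rule gives a single formula from
which both reliability and strong secrecy follow. The proof uses no
extractors, typical sets or auxiliary transmissions, and quotes no coding
theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider several sources that send independent messages across a discrete
memoryless network (DMN), while an eavesdropper listens to one of several
possible sets of nodes. Its knowledge is measured by the mutual information
between the messages and what it hears. Weak secrecy asks that this quantity
be small compared with the blocklength. Strong secrecy asks that it be small
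in absolute terms. The question is whether the second requirement costs any
rate.

For a single wiretap channel, the weak secrecy capacity was found by Wyner
\cite{Wyner} and by Csisz\'ar and K\"orner \cite{CK}. Csisz\'ar
\cite{Csiszar} and Maurer and Wolf \cite{MW} showed that strong secrecy is
attainable at the same rate. Jalali and Ho \cite[Theorem~1]{JH} proved that
the two requirements give the same region in every DMN, although that region
is in general unknown.

The proof in \cite{JH} follows \cite{MW} and repeats a weakly secure code many
times. Decoding errors are repaired by Slepian--Wolf coding. The leakage is
removed by extractors, after a min-entropy bound has been derived from
typicality. A coupling makes the extracted messages uniform, and an additional
phase of communication delivers the seeds and the Slepian--Wolf bits.
Mojahedian, Gohari and Aref \cite[Theorem~3]{MGA} later gave a proof by random
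binning for wireline networks, in a model that also allows shared keys and
shared messages. It combines exponential bounds for binning, Slepian--Wolf
decoding and channel simulation with a conversion from total variation to
mutual information, and it also sends correction bits. These are the two
proofs for general network topologies that we know.

In this paper we prove the theorem of \cite{JH} for finite-alphabet DMNs with
any number of sources, destinations and eavesdropping sets. Like the code
constructed there, ours uses private randomness at the sources (see
Remark~\ref{rem:keys}). We keep the repetition step and replace all the later
steps by one lemma about a point-to-point channel. Each source reads its
inputs to the repeated code from its own random codebook. On average over the
other codebooks, it then faces a memoryless channel to any observer, and the
lemma determines what that observer learns up to $o(1)$ bits. A destination
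learns the whole message and an eavesdropper learns nothing. In particular, we
do not need the two separate estimates, one for decoding and one for secrecy,
on which wiretap coding theorems such as \cite[Theorem~3]{Hayashi11} rest.

The ingredients are not new. The outer code and its chain-rule analysis are
those of classical wiretap coding \cite{Wyner,CK}. Randomizing at a rate above
the eavesdropper's mutual information is the resolvability approach to secrecy
\cite{Csiszar,Hayashi06,BL}, and an equivalent expression for the leakage as a
difference of two terms appears in \cite{BTM}. For $R>I(X;Y)$ our lemma is the
known resolvability theorem for unnormalized divergence. We take its Jensen
step from Hou and Kramer \cite[eq.~(9)]{HK}, and the device for bounding
$\E\log(1+\cdot)$ from Hayashi \cite{Hayashi11}. Yassaee, Aref and Gohari
\cite{YAG} use a similar Jensen step to analyze decoding. Our contribution is
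to observe that this one inequality, read on both sides of $I(X;Y)$, proves
the entire network theorem.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:DMN} describes the
model, states the theorem and proves the lemma. Section~\ref{sec:wiretap}
records the consequence for networks of noiseless links, and
Section~\ref{sec:conclusion} sums up. Appendix~A derives the theorem from the
lemma.

\section{Notation and definitions}\label{sec:notation}

\subsection{Notation}

All alphabets are finite, and $\log$ is to base $2$. We write
$[1:N]=\{1,\ldots,N\}$, $X^L=(X_1,\ldots,X_L)$ and
$X_{\alpha}=(X_i:i\in\alpha)$. The symbol $o(1)$ denotes a quantity that tends
to zero as $L\to\infty$, with all other parameters fixed.

\subsection{Error probability and entropy}

Besides the basic properties of mutual information, we use two textbook facts.
The first is Fano's inequality \cite{CT}: if $M$ is uniform on $\Mc$ and
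$\Prob(\Mh\neq M)\leq\e$, then
\begin{equation}\label{eq:fano}
I(M;\Mh)\geq(1-\e)\log|\Mc|-1.
\end{equation}
The second is that a most likely value $\hat U$ of $U$ given $V$ satisfies
\begin{equation}\label{eq:map}
\Prob(\hat U\neq U)\leq H(U|V).
\end{equation}
Indeed, $q=\max_u p(u|v)$ obeys $1-q\leq\log(1/q)\leq H(U|V=v)$, and we may
average over $v$.

\section{Discrete memoryless networks}\label{sec:DMN}

A DMN consists of nodes $\Vc=[1:m]$ and a memoryless channel $p(y^m|x^m)$,
where node $v$ supplies $X_v$ and receives $Y_v$. Each source
$s\in\Sc\subseteq\Vc$ holds a message $M_s$, uniform on $\Mc_s$, which is
wanted by the nodes in $\Dc_s\subseteq\Vc\setminus\{s\}$. A source may also
draw a private random key, which is given to no other node. All messages and
keys are independent.

In a code of blocklength $n$, each input of a node is a function of its past
outputs and, at a source, of its message and key. After $n$ channel uses, node
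$t\in\Dc_s$ computes an estimate $\Mh_{s\to t}$ from $Y_t^n$ and from its own
message and key, if it has them. The eavesdropper sees $Y_\alpha^n$ for one
set $\alpha$ in a known collection $\Ac\subseteq2^{\Vc}$.

A vector $(r_s:s\in\Sc)$ of nonnegative rates belongs to the weak secrecy
capacity region $\Rc^{(w)}$ if, for every $\e>0$ and all large $n$, some code
of blocklength $n$ meets three conditions:
\begin{enumerate}
\item[i.] Source rates: $\log|\Mc_s|\geq n(r_s-\e)$ for all $s\in\Sc$.
\item[ii.] Reliability: $\Prob(\Mh_{s\to t}\neq M_s)\leq\e$ for all $s\in\Sc$
and $t\in\Dc_s$.
\item[iii.] Secrecy: $I(M_\Sc;Y_\alpha^n)\leq n\e$ for all $\alpha\in\Ac$.
\end{enumerate}
Replacing $n\e$ by $\e$ in (iii) defines the strong secrecy capacity region
$\Rc^{(s)}$.

\begin{remark}\label{rem:keys}
The encoding maps displayed in \cite[Section~III]{JH} have no key argument.
However, the strongly secure code in \cite[Appendix~A]{JH} draws fresh
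randomness at every source, and keys are explicit in \cite[Section~IV]{JH}. We
have therefore written them into the model. Our construction starts from a
weakly secure code with or without keys, and adds keys of arbitrarily small
rate. Neither proof produces deterministic encoders, and we make no claim
about a model that requires them. That is a question of a different kind. If
the channel and the encoders are all deterministic, the leakage equals
$H(Y_\alpha^n)$, so one is asking whether a tapped link that carries $o(n)$
bits can be silenced. This is a form of the edge removal problem \cite{KK}.
\end{remark}

\subsection{Strong versus weak secrecy}

\begin{theorem}[Jalali and Ho]\label{thm:main}
For every finite-alphabet DMN with private randomness at the sources, and
every choice of $\Sc$, $(\Dc_s:s\in\Sc)$ and $\Ac$,
\[
\Rc^{(s)}=\Rc^{(w)}.
\]
\end{theorem}

The proof, in Appendix~A, rests on the following lemma. Note that its error
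term is $o(1)$ and not merely $o(L)$.

\begin{lemma}\label{lem:min}
Let $(X,Y)$ be finite-alphabet random variables, let $I=I(X;Y)$, and let
$R\neq I$ be a nonnegative integer. Let $C=(C(j):j\in[1:2^{LR}])$ consist of
words of length $L$ whose letters are all drawn independently from $p(x)$. Let
$J$ be a uniform index independent of $C$, and let $Y^L$ be the output of the
memoryless channel $p(y|x)$ on input $C(J)$. Then
\[
I(J;Y^L|C)=L\min\{R,I\}-o(1).
\]
\end{lemma}

\begin{IEEEproof}
Put $N=2^{LR}$ and $X^L=C(J)$. The pairs $(X_\ell,Y_\ell)$ are independent
copies of $(X,Y)$. Hence $I(J;Y^L|C)$ is at most $I(X^L;Y^L)=LI$, and it is
also at most $H(J)=LR$.

For the lower bound, let $\lambda_j=p(Y^L|C(j))/p(Y^L)$, where $p$ denotes the
product distributions, and let $\lambda=\lambda_J$. Given $(C,Y^L)$, index $j$
has posterior probability $\lambda_j/\sum_i\lambda_i$. Given $(J,X^L,Y^L)$,
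each unsent word still has distribution $p(x^L)$, so $\lambda_j$ has
conditional mean $1$ for every $j\neq J$. Jensen's inequality, applied to the
unsent words, gives
\[
I(J;Y^L|C)=\E\log\frac{N\lambda}{\sum_j\lambda_j}
\geq\E\log\frac{N\lambda}{N+\lambda}.
\]
Since $\log N=LR$ and $\E\log\lambda=LI$, the right side can be written in two
ways:
\[
LR-\E\log\Big(1+\frac{N}{\lambda}\Big)
=LI-\E\log\Big(1+\frac{\lambda}{N}\Big).
\]
Use the first if $R<I$ and the second if $R>I$. In either case the fraction
equals $2^{T_1+\cdots+T_L}$, where the $T_\ell$ are i.i.d., take finitely many
values and have mean $-|R-I|$. The function $\rho\mapsto\E2^{\rho T_1}$ has
value $1$ and negative derivative at $0$, so $\E2^{\rho T_1}<1$ for some
$\rho\in(0,1]$. From $(1+x)^\rho\leq1+x^\rho\leq e^{x^\rho}$, valid for
$x\geq0$, we obtain
\[
\E\log\big(1+2^{T_1+\cdots+T_L}\big)
\leq\frac{(\E2^{\rho T_1})^L}{\rho\ln2}=o(1),
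\]
as required.
\end{IEEEproof}

\section{Noiseless wiretap networks}\label{sec:wiretap}

A noiseless wiretap network \cite{CY}, \cite[Section~IV]{JH} is a finite
acyclic directed graph $(\Vc,\Ec)$ with link capacities $c_e$. Its sources
hold independent uniform messages and private keys. In a fixed-length code of
blocklength $n$, link $e$ carries one of at most $2^{nc_e}$ values, computed
from what is available at its tail. The eavesdropper reads the links in one
member of a given collection of subsets of $\Ec$. Conditions (i)--(iii), with
the contents of these links in place of $Y_\alpha^n$, define the weak and
strong secrecy regions $\Rc_\e^{(w)}$ and $\Rc_\e^{(s)}$. We recover
\cite[Corollary~1]{JH}.

\begin{corollary}
For every noiseless wiretap network with private keys at the sources, under
fixed-length coding and asymptotically zero error,
$\Rc_\e^{(s)}=\Rc_\e^{(w)}$.
\end{corollary}

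\begin{IEEEproof}
Apply the argument of Appendix~A with $Z_\alpha$ equal to the contents of the
tapped links. The new code sends only $L$ sessions of the old one, so link $e$
carries one of at most $2^{Lnc_e}$ values and its capacity constraint still
holds.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We derived the equality of the weak and strong secrecy capacity regions, for
finite-alphabet memoryless networks with private randomness at the sources,
from one estimate on a random codebook. The conversion adds an outer encoder
at each source and an outer decoder at each destination. Everything between
them runs the weakly secure code unchanged.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section*{APPENDIX A: Proof of Theorem \ref{thm:main}}

The inclusion $\Rc^{(s)}\subseteq\Rc^{(w)}$ is immediate. For the other
inclusion, let $(r_s:s\in\Sc)\in\Rc^{(w)}$ and $\delta\in(0,1)$. Fix a code
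that satisfies (i)--(iii) with $\e=\delta/(2+2\max_sr_s)$ and $n>2/\delta$,
and call it the inner code. Write $Z_\alpha=Y_\alpha^n$, and set
\[
k=\lfloor n\delta\rfloor,\qquad
b_s=\max\{0,\lfloor n(r_s-2\delta)\rfloor\}.
\]
If $b_s>0$ and $t\in\Dc_s$, then \eqref{eq:fano} gives
\begin{equation}\label{eq:good}
I(M_s;\Mh_{s\to t})\geq n(1-\e)(r_s-\e)-1>n(r_s-\delta)\geq b_s+k.
\end{equation}
For all $s\in\Sc$ and $\alpha\in\Ac$, the independence of the messages gives
\begin{equation}\label{eq:bad}
I(M_s;Z_\alpha,M_\oth)=I(M_s;Z_\alpha|M_\oth)\leq I(M_\Sc;Z_\alpha)\leq n\e<k.
\end{equation}

\subsection*{Random code construction}

Source $s$ has a new message $U_s$ of $Lb_s$ uniform bits and a private key
$K_s$ of $Lk$ uniform bits. Its codebook $C_s$ is a table with one row for
each message and one column for each key, filled with independent uniform
elements of $\Mc_s^L$. All these objects are independent. Write
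$G_s=(C_s,U_s,K_s)$ and $C=(C_s:s\in\Sc)$. The source computes
\[
M_s^L=C_s(U_s,K_s).
\]
The network then runs $L$ sessions of the inner code, with messages
$M_{\Sc,\ell}$ in session $\ell$. Each session uses fresh inner keys and
ignores the outputs of earlier sessions.

The words $M_s^L$, $s\in\Sc$, are independent and uniform. Given $G_\Sc$, the
sessions are independent, and the law of session $\ell$ is that of the inner
code with messages $M_{\Sc,\ell}$.

Now fix $s$. Let $W$ be any random variable arising in one run of the inner
code, and let $W^L$ list its values in the $L$ sessions. Averaging over
$M_\oth^L$, which is uniform and independent of $G_s$, gives
\[
\Prob(W^L=w^L\,|\,G_s)=\prod_{\ell=1}^Lp_{W|M_s}(w_\ell|M_{s,\ell}).
\]
Thus source $s$ faces a memoryless channel, and Lemma~\ref{lem:min} applies to
its whole table with $R=b_s+k$. Given $U_s=u$, the lemma also applies to row
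$u$ with $R=k$, because the other rows are then independent of that row, $K_s$
and $W^L$ taken together. Hence, whenever $I(M_s;W)\notin\{k,b_s+k\}$,
\begin{align}
I(U_s;W^L|C_s)&=I(U_s,K_s;W^L|C_s)-I(K_s;W^L|U_s,C_s)\nonumber\\
&=L\min\{b_s+k,I(M_s;W)\}-L\min\{k,I(M_s;W)\}+o(1).\label{eq:key}
\end{align}

\subsection*{Performance evaluation}

\begin{enumerate}
\item[i.] Reliability: Take $W=\Mh_{s\to t}$. If $b_s>0$, then by
\eqref{eq:good} the right side of \eqref{eq:key} is $Lb_s+o(1)$. Since
$H(U_s|C_s)=Lb_s$, it follows that
\begin{equation}\label{eq:rel}
H(U_s|\Mh_{s\to t}^L,C)\leq H(U_s|\Mh_{s\to t}^L,C_s)=o(1).
\end{equation}
If $b_s=0$, this holds trivially.

\item[ii.] Secrecy: Take $W=(Z_\alpha,M_\oth)$. By \eqref{eq:bad}, the two
minima in \eqref{eq:key} cancel. Therefore
\begin{align}
I(U_\Sc;Z_\alpha^L|C)
&=\sum_{s\in\Sc}I\big(U_s;Z_\alpha^L\,\big|\,(U_{s'}:s'<s),C\big)\nonumber\\
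&\stackrel{(a)}{\leq}\sum_{s\in\Sc}I(U_s;Z_\alpha^L,G_\oth|C_s)\nonumber\\
&\stackrel{(b)}{=}\sum_{s\in\Sc}I(U_s;Z_\alpha^L,M_\oth^L|C_s)=o(1).
\label{eq:sec}
\end{align}
Here (a) holds because $G_\oth$ contains every conditioning variable other
than $C_s$. Step (b) holds because $M_\oth^L$ is a function of $G_\oth$ and
$G_\oth\to M_\oth^L\to(G_s,Z_\alpha^L)$ is a Markov chain.

\item[iii.] Choice of codebooks: Add the left sides of \eqref{eq:rel} and
\eqref{eq:sec} over the finitely many pairs $(s,t)$ and sets $\alpha$. The sum
is $o(1)$ and is an average over $C$. So, for every large $L$, some value $c$
of $C$ satisfies
\[
\sum_{s\in\Sc}\sum_{t\in\Dc_s}H(U_s|\Mh_{s\to t}^L,C=c)
+\sum_{\alpha\in\Ac}I(U_\Sc;Z_\alpha^L|C=c)\leq\delta.
\]
Fix these codebooks and make them public. The messages and keys keep their
distribution, since they are independent of $C$. Let node $t$ output a most
likely value of $U_s$ given $\Mh_{s\to t}^L$. By \eqref{eq:map}, each error
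probability is at most $\delta$. Each unnormalized leakage is at most $\delta$
as well.

\item[iv.] Source rates: For any large blocklength $n'$, take
$L=\lfloor n'/n\rfloor$, and let every node send a fixed symbol in the
remaining $n'-Ln$ channel uses. The outputs of these uses are independent of
everything before them, so they add no leakage. As $n'\to\infty$, the rate
$Lb_s/n'$ tends to $b_s/n>r_s-3\delta$. The added key $K_s$ has rate at most
$\delta$.
\end{enumerate}

Since $\delta$ was arbitrary, $(r_s:s\in\Sc)\in\Rc^{(s)}$.
\hfill$\blacksquare$

\end{document}
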